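# The Price of Secrecy in Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spam filters, malware detectors and risk scores are often kept secret in the hope that this makes them costlier to evade. Lowd and Meek showed that membership queries come within a factor of 2 of the cheapest evasion of one Boolean linear classifier, provided that every change costs the same. In this paper, we determine what secrecy is worth under general costs. The adversary faces any number of hidden additive classifiers, can query each of them, and knows only which direction of each feature looks more benign. We prove that, for *every* cost function, polynomially many queries yield two instances, neither costlier than the best evasion under perfect knowledge, whose feature-wise maximum evades all of the classifiers. This gives a factor of 2 under every subadditive cost, including all monotone norms and monotone submodular costs. Any smaller factor requires exponentially many queries. No constant factor is possible if the directions are unknown, if only the joint verdict is visible, or if features interact in pairs. For a single classifier, we also convert any polynomial-time white-box attack into a polynomial-time black-box attack with twice the approximation ratio.

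## 1 Introduction

> "…the enemy knows the system being used."
>
> – Claude Shannon, Communication Theory of Secrecy Systems [14]

The owner of a spam filter or fraud detector rarely publishes its parameters. Yet analyses of such systems, following Dalvi et al. [4], often grant the adversary perfect knowledge of them. Lowd and Meek [9] questioned that assumption and introduced adversarial classifier reverse engineering (ACRE), in which the adversary must find a cheap undetected instance by observing labels. Their framework raises a basic question: by how much does keeping a classifier secret raise the cost of defeating it?

For linear classifiers on continuous features, secrecy is worth nothing, because line searches recover the weights. Discrete features are harder, since exact recovery can take exponentially many queries. Lowd and Meek nevertheless obtained a factor of 2 against one Boolean linear classifier when cost is the number of changed features, and they asked about other classifiers and costs. Real costs are seldom of that form. One borrowed paragraph supplies many words, and one rewritten module hides many malware signatures. The same message may also have to pass the filters of many providers.

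Later work does not cover these cases. Nelson et al. [12] treat classifiers with one convex class, but need continuous features. Stevens and Lowd [15] show that unions and intersections of linear classifiers on discrete features can require exponentially many queries, and give attacks when the components use disjoint features. Blanc et al. [2] find the closest counterfactual for any monotone Boolean model, with a query bound exponential in its distance. Messana et al. [11] give heuristics and a lower bound for optimizing over hidden knapsack constraints, each with its own membership oracle. We know of no earlier constant-factor guarantee for linear classifiers on discrete features under general nonlinear costs.

We show that *two attacks suffice*. For Boolean features, the result can be stated without mentioning costs:

> Let $\mathcal I$ be any family of subsets of $\{1,\dots,n\}$. Suppose that some member satisfies $m$ hidden constraints $\sum_{i\in S}w^j_i\ge T^j$ with non-negative weights, each accessible through a membership oracle. Then $\mathrm{poly}(n,m)$ queries find two members of $\mathcal I$ whose union satisfies every constraint.

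The number two does not depend on $\mathcal I$, on the weights, or on $m$. The theorem extends to additive classifiers with unknown nonlinear terms, and it gives the optimal ratio of 2 for subadditive costs. Unlike Lowd and Meek, we assume that the signs of the weights are known. Section 3 shows that some such assumption is necessary once costs are not uniform. The degree of our polynomial is a very large absolute constant, so the result determines what is learnable but is not a practical attack.

The proof uses several standard tools: certificates in query learning [7, 8], the ellipsoid learner of Maass and Turán [10], enumeration of large knapsack items [13], round-robin division (see [3]), and small dominating sets in tournaments [5]. The new ingredient is a relation between attacks that we call *shadowing*. Whenever the combination of two attacks fails, one shadows the other, and polynomially many queries rule out everything that a given attack shadows.

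## 2 Problem Definition

The *instance space* is $X=\prod_{i=1}^n\{0,\dots,L_i\}$, where each $L_i\le L$. Instances are ordered feature by feature. We write $x\vee y$ for the feature-wise maximum and $\top$ for the largest instance. Boolean instances are identified with sets, so that $\vee$ is union.

An *additive score* is a real function $f(x)=f_0+\sum_i f_i(x_i)$. It defines a classifier, or *filter*, that *passes* $x$ if $f(x)\ge0$ and *blocks* $x$ otherwise. Passed instances are the negative instances of [9]. Linear classifiers, naive Bayes models, boosted stumps and generalized additive models all have this form.

The score is *monotone* if every $f_i$ is non-decreasing. Any single additive score becomes monotone once the values of each feature are suitably ordered, so the assumption is that the adversary knows these orders. For a Boolean linear classifier, this means knowing the signs of the weights.

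The adversary faces monotone additive filters $f^1,\dots,f^m$. A *membership query* reveals whether a chosen filter passes a chosen instance. An instance *evades* if every filter passes it. We assume that some instance evades, so $\top$ does.

The adversary knows a *cost function* $a:X\to[0,\infty)$. The *minimal adversarial cost* is what an adversary with perfect knowledge would pay:

$$\mathrm{MAC}=\min\{a(x): x\text{ evades}\}.$$

Following [9], a class is *ACRE $k$-learnable* under a set of costs if polynomially many queries always suffice to find an evading instance of cost at most $k\cdot\mathrm{MAC}$. This definition counts only queries. We consider running time in Section 4.4.

A cost is *subadditive* if $a(x\vee y)\le a(x)+a(y)$ for all $x,y$. Examples include any monotone norm of a vector of non-negative per-feature costs, and any monotone subadditive function of the set of changed features. These cover weighted linear, $\ell_p$, coverage and monotone submodular costs, and they remain subadditive however the feature values are ordered.

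## 3 Hard Cases

We first mark the limits of what an adversary can achieve. The constructions use the familiar device of hiding a small target [1]. In each one, the features are Boolean, the empty set is blocked, and $\top$ passes, so supplying these two instances reveals nothing.

**Lemma 3.1.** *Let $c_0$ be a fixed classifier and $c$ a random one, and suppose that they disagree on each fixed instance with probability at most $p$. An adversary that outputs an instance of disagreement with probability at least $1/2$ must make at least $1/(2p)-1$ queries to $c$.*

*Proof.* Fix the adversary's coins and run it against $c_0$. Its $q$ queries and its output are at most $q+1$ fixed instances. Unless $c$ and $c_0$ disagree on one of them, the run against $c$ is identical and fails. The success probability is therefore at most $(q+1)p$. □

**Theorem 3.2.** *For one monotone linear filter on $2t$ Boolean features and the norm cost $a(x)=\max_{i\le t}(x_{2i-1}+x_{2i})$, finding an evading instance of cost below $2\cdot\mathrm{MAC}$ requires $\Omega(2^t)$ queries.*

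*Proof.* Let $H$ contain one random feature from each pair, and take the score $|x|+|x\cap H|/t-(t+1)$. It passes $x$ exactly when $|x|>t$ or $x=H$. The set $H$ costs 1, and every set with more than $t$ elements costs 2. Apply Lemma 3.1 with $c_0$ passing the sets with $|x|>t$, and with $p=2^{-t}$. □

The next theorem shows that each of our assumptions is needed. Part (b) is in the spirit of [15].

**Theorem 3.3.** *Let $k\ge2$ be an integer. In the worst case, finding an evading instance of cost below $k\cdot\mathrm{MAC}$ requires:*

*(a) $\Omega(2^t)$ queries for one linear filter with $t$ unknown signs, under a linear cost;*

*(b) $\Omega((n/km)^m)$ queries for $m\le n/(2k)$ monotone linear filters, under the cost $|x|$, if a query reveals only whether all of them pass;*

*(c) $\Omega(2^t)$ queries for one monotone quadratic score on $n=2k^3t^4$ features, under the cost $|x|$.*

*Proof.* In each case, every instance passed by $c_0$ costs at least $k\cdot\mathrm{MAC}$, so Lemma 3.1 applies.

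(a) Choose a random nonzero $z\in\{0,1\}^t$. On features $x_0,\dots,x_t$, take the score $tx_0-\sum_{i\ge1}|x_i-z_i|$, which is linear in $x$. Take the cost $ktx_0+\sum_{i\ge1}x_i$, so that $\mathrm{MAC}\le t$. Let $c_0$ pass $x$ when $x_0=1$. The only disagreement is $(0,z)$, so $p=1/(2^t-1)$.

(b) Choose a random set $H$ of $m$ features, with one filter $kmx_j+|x|-km$ for each $j\in H$. Then $x$ evades exactly when $H\subseteq x$ or $|x|\ge km$. Let $c_0$ pass $x$ when $|x|\ge km$. We have $\mathrm{MAC}=m$ and $p\le(km/n)^m$.

(c) Choose a random set $H$ of $kt^2$ features and take the score $|x|+|x\cap H|^2/t^2-k^2t^2$, which passes $H$. Let $c_0$ pass $x$ when $|x|\ge k^2t^2$. A disagreement requires $|x|<k^2t^2$ and $|x\cap H|\ge t$. Hence $p\le(k^2t^2)^t(kt^2/n)^t=2^{-t}$. □

## 4 Monotone Additive Classifiers

In this section, we show that the ratio in Theorem 3.2 is always attainable. The adversary maintains a *hypothesis* $h$, itself a monotone additive score, for each filter. It cannot afford to verify $h$ completely, so it verifies only those consequences of $h$ that matter for the attack.

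Given $h$, a set $Q\subseteq X$ *certifies* an instance $y$ if every monotone additive filter that labels $Q$ as $h$ does also blocks $y$. By monotonicity, a set that certifies $y$ certifies every instance below $y$. The *shadow* of $x$ is

$$\mathsf{shadow}_h(x)=\{y\in X:\ h(y)\le h(x)\ \text{ and }\ h(x\vee y)<0\}.$$

Our first goal is to certify an entire shadow with polynomially many queries. Intuitively, this is possible because shadows leave room for error. If $x$ falls short of passing by $r$, then an instance in its shadow gains less than $r$ on the features where it exceeds $x$, yet still falls short by at least $r$. It should therefore be enough to check its gains and losses to within a few percent.

A *move* from a base instance $b$ changes one feature $i$ to a value $\ell\ne b_i$. It is an *up-move* if $\ell>b_i$ and a *down-move* otherwise. Its *low* and *high ends* are the smaller and larger of $\ell$ and $b_i$. Its *size* is $v=|h_i(\ell)-h_i(b_i)|$, and its *true size* under a filter $f$ is $w=|f_i(\ell)-f_i(b_i)|$.

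A *bundle* is a set of moves on distinct features, and $v$ and $w$ extend to bundles by summation. Every instance $y$ arises from $b$ through a bundle $P$ of up-moves and a bundle $N$ of down-moves, with

$$h(y)=h(b)+v(P)-v(N),\qquad h(y\vee b)=h(b)+v(P).\tag{1}$$

The same identities hold for $f$ and $w$. Throughout, $\delta=10^{-8}$.

### 4.1 Small Moves

We begin with the case in which no single feature matters much. A *box* is a product of intervals of feature values. Its *width* is the largest amount by which any one $h_i$ varies over it.

**Lemma 4.1.** *Let $\rho>0$, and let $B$ be a box of width at most $\delta\rho$ whose largest instance $z$ has $h(z)\ge\rho/2$. Let $b\in B$ satisfy $-\delta\rho\le h(b)<0$. Then a set of $(nL+1)^{O(1)}$ instances, computable in polynomial time, certifies every $y\in B$ such that*

$$h(y)\le-\rho\qquad\text{and}\qquad h(y\vee b)\le\rho .$$

*Proof.* Rescale $h$ so that $\rho=1$. All moves in this proof start from $b$ and stay in $B$, so each has size at most $\delta$. We may assume that the smallest instance of $B$ scores at most $-1$, since otherwise there is nothing to certify.

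*Step 1: choosing a resolution.* Let $s$ be the least number such that some bundle $F$, with all moves of size at most $s$, has $v(F)\ge1/10$. The bundle leading from $b$ to $z$ shows that $s$ exists, and $0<s\le\delta$. Both $s$ and $F$ are found by trying each move size as a cap and taking the largest permitted move on each feature. Call a move *tiny* if its size is less than $s$. By minimality,

$$\text{every bundle of tiny moves has size less than }1/10.\tag{2}$$

*Step 2: setting features aside for measurement.* Assign three values to each feature:

- the increase in $h$ when it goes from $b_i$ to the top of its interval;
- the decrease in $h$ when it goes from $b_i$ to the bottom of its interval;
- the size of its move in $F$, or zero if it has none.

Each of these valuations totals at least $1/10$ and gives no feature more than $\delta$.

Let 300 players, 100 with each valuation, take turns choosing their most valuable remaining feature. A player values each of its choices at least as much as any of the next 299 choices, and fewer than 300 features are taken before its first turn. Each player therefore receives value at least $1/3000-\delta$.

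Group the players into 100 triples, with one player of each kind, and call the features held by a triple a *kit*. The kits are disjoint. In each kit, the features of the first two players form the *counterweight*. Split the moves of $F$ on the third player's features into a *vernier*, with size in $[\delta,2\delta)$, and a *ruler* $R$. Then $v(R)\ge1/4000$, and every move in the vernier or ruler has size at most $s$.

*Step 3: comparing two bundles.* Fix a kit. Let $U$ and $V$ be bundles that share no feature with each other, the counterweight or the vernier, and suppose that

$$v(U)+s\le v(V)\le200\delta .$$

We construct two queries such that any $f$ agreeing with $h$ on both has $w(U)<w(V)$.

Starting from $b$, put $U$ and the vernier at their low ends and $V$ at its high ends. The resulting score is within $403\delta$ of zero. It is therefore negative with the whole counterweight at the bottom of the box, and positive with the whole counterweight at the top. Raise the counterweight from bottom to top one feature at a time, stopping at the last negative score, which is at least $-\delta$. Then raise the vernier one move at a time until the score is non-negative. This gives an instance $q$ with $0\le h(q)<s$.

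Obtain $q'$ from $q$ by putting $V$ at its low ends and $U$ at its high ends. Then $h(q')=h(q)-v(V)+v(U)<0$. If $f$ agrees with $h$ on these two instances, then $w(V)-w(U)=f(q)-f(q')>0$.

*Step 4: weighing a bundle.* Let $\sigma=w(R)/v(R)\ge0$. Let $U$ be a bundle outside the kit with $v(U)\le101\delta$, and note that $v(R)\ge100(v(U)+2s)$. We *weigh* $U$ by the following $O(n)$ comparisons, and we derive what follows if $f$ agrees with $h$ on all of them.

Cut $R$ greedily into segments with sizes in $[v(U)+s,\ v(U)+2s)$ and one smaller remainder. There are at least $0.99\,v(R)/(v(U)+2s)$ full segments. Compare $U$ with each of them. Each has true size greater than $w(U)$, and together they have true size at most $\sigma v(R)$. Hence

$$w(U)\le1.02\,\sigma\,(v(U)+2s)\le110\,\delta\sigma .\tag{3}$$

If $v(U)\ge100s$, also cut $R$ into segments with sizes in $[v(U)-2s,\ v(U)-s)$ and one smaller remainder. This makes at most $1.01\,v(R)/(v(U)-2s)$ pieces, including the remainder. Compare each piece with $U$. Each has true size less than $w(U)$, so $w(U)\ge\sigma(v(U)-2s)/1.01$. Together with the first inequality of (3), this gives

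$$0.97\,\sigma v(U)\le w(U)\le1.05\,\sigma v(U)\qquad\text{when }v(U)\ge100s.\tag{4}$$

*Step 5: the queries.* For each kit, let $E$ contain the highest tiny up-move on every feature outside the kit that has one. By (2), $v(E)<1/10$. Cut $E$ into pieces with sizes in $[100\delta,101\delta)$ and one smaller remainder.

The certifying set contains $b$ and, for each kit, the queries that weigh every piece of $E$ and every bundle of at most 100 moves outside the kit. It has polynomial size and does not depend on $f$ or $y$.

*Step 6: correctness.* Suppose that $f$ agrees with $h$ on these queries. Let $y$ be as in the statement, with up-moves $P$ and down-moves $N$, and put $p=v(P)$. By (1),

$$p\le1+\delta,\qquad v(N)\ge p+1-\delta .$$

Since $f(b)<0$, it suffices to prove $w(P)\le w(N)$. We may assume $w(P)>0$.

For each kit, add the fraction of $w(P)$ and the fraction of $v(N)$ carried by its features. These sums total at most 2, so in some kit both fractions are at most $0.02$. We use that kit, with its $\sigma$ and $E$.

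Consider the moves of $P$ outside the kit. Because $f$ is monotone, the tiny ones have total true size at most $w(E)$. Divide the others into groups of 100 and one smaller remainder. Inequality (4) applies to each full group and each full piece of $E$, and (3) applies to the two remainders. Thus

$$0.98\,w(P)\le1.05\,\sigma(p+0.1)+220\,\delta\sigma,$$

which gives $w(P)\le(1.08p+0.11)\sigma$.

Now consider the moves of $N$ outside the kit. Discard the tiny ones, which by (2) loses less than $0.1$ in size. Divide the others into groups of 100 and discard the remainder. By (4),

$$w(N)\ge0.97\,\sigma\,(0.98\,v(N)-0.1-100\delta)\ge(0.95p+0.85)\sigma .$$

Since $p\le1+\delta$, we conclude that $w(P)\le w(N)$. □

### 4.2 Arbitrary Moves

We now remove the restriction on width by enumerating the large moves. One difficulty remains: once these are fixed, the other features may barely be able to reach the threshold, leaving no room for a counterweight. In that case we apply Lemma 4.1 at a smaller scale.

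**Lemma 4.2.** *For every hypothesis $h$ and instance $x$, there is a set $Q(h,x)$ of $(nL+1)^{O(1)}$ instances, computable in polynomial time, that certifies all of $\mathsf{shadow}_h(x)$.*

*Proof.* If $h(x)\ge0$, the shadow is empty. Otherwise, let $r=-h(x)$, and call a move from $x$ *large* if its size exceeds $\delta r/2$.

Let $y$ be in the shadow. Its up-moves total less than $r$, so fewer than $2/\delta$ of them are large. If it has more than $2/\delta$ large down-moves, keep $2/\delta$ of them and undo the other large down-moves. Those kept total more than $r$, so the new instance is still in the shadow, and it lies above $y$. It therefore suffices to certify members of the shadow that have at most $4/\delta$ large moves.

Enumerate all bundles $G$ of at most $4/\delta$ large moves. For each $G$, we give queries that certify every $y$ in the shadow whose large moves are exactly $G$.

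Let $x'$ be the result of applying $G$ to $x$. For such a $y$ we have $x'\le x\vee y$, so we may skip $G$ unless $h(x')<0$. Let $B$ be the box that fixes the features of $G$ as in $x'$ and allows every other feature the values $\ell$ with $|h_i(\ell)-h_i(x_i)|\le\delta r/2$. This box contains $x'$ and $y$ and has width at most $\delta r$. Let $z$ be its largest instance, and let $D=h(z)$.

*Case 1: $D<0$.* The single query $z$ certifies $y$.

*Case 2: $D\ge r/2$.* Raise $x'$ to $z$ one feature at a time, and let $b$ be the last instance with negative score. Then $-\delta r\le h(b)<0$. Because $b\ge x'$, the up-moves from $b$ to $y$ total no more than those from $x$ to $y$. Hence $h(y\vee b)<r$. We also have $h(y)\le-r$, so Lemma 4.1 applies with $\rho=r$.

*Case 3: $0\le D<r/2$.* View $y$ as a bundle of down-moves from $z$, and call such a move *heavy* if its size exceeds $\delta D$. Include as queries all instances obtained from $z$ by at most $1/\delta$ down-moves.

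If the heavy moves of $y$ total more than $D$, then some set of at most $1/\delta$ of them does too. Applying that set to $z$ gives a query that lies above $y$ and has negative score, which certifies $y$. This always happens when $D=0$.

Otherwise $D>0$, and undoing the heavy moves gives an instance $y'\ge y$ with $h(y')\le-r+D<-D$. This instance lies in the box

$$B'=\{u\le z:\ h_i(z_i)-h_i(u_i)\le\delta D\text{ for all }i\},$$

which has width at most $\delta D$. Lower $z$ to the bottom of $B'$ one feature at a time, and let $b$ be the first instance with negative score. It exists whenever such a $y'$ does, and $h(b)\ge-\delta D$. Since $h(y'\vee b)\le h(z)=D$, Lemma 4.1 applies to $B'$ with $\rho=D$. It certifies $y'$, and hence $y$.

In every case the queries depend only on $h$, $x$ and $G$. There are at most $(nL+1)^{4/\delta}$ choices of $G$, and we let $Q(h,x)$ be the union of their queries. □

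### 4.3 Finding Two Attacks

A query on which a hypothesis and its filter disagree is a *counterexample*. The following lemma is the argument of Maass and Turán [10] with monotonicity constraints added.

**Lemma 4.3.** *There is a polynomial-time learner that proposes rational monotone additive hypotheses and, for any monotone additive target, receives at most $\mathrm{poly}(n,L)$ counterexamples.*

*Proof.* Describe a score by its value at the smallest instance and its increments $f_i(\ell)-f_i(\ell-1)$. There are $d\le nL+1$ parameters. Require that increments be non-negative, that passed instances score at least 1, and that blocked instances score at most $-1$. Shifting and scaling the target shows that this system is feasible. Its coefficients lie in $\{0,\pm1\}$, so by Cramer's rule it has a solution with entries of magnitude at most $d!$.

Adding any vector in $[0,1/(2d)]^d$ to this solution preserves monotonicity and all labels. Thus a cube of side $1/(2d)$, inside a known ball of radius $2^{O(d\log d)}$, consists of correct hypotheses.

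Run the ellipsoid method, proposing its current point whenever all increments are non-negative. A negative increment or a counterexample gives a hyperplane separating the current point from the cube. The number of such cuts, the running time and the bit lengths are polynomial in $d$, the logarithm of the radius, and the logarithm of the cube's inverse volume [6]. □

Our procedure FindTwoAttacks is listed in Algorithm 1. It finds the cheapest pair of instances whose combination evades the hypotheses. It then tries to prove that no cheaper single instance evades the true filters, by covering all cheaper instances with a few shadows.

**Algorithm 1** FindTwoAttacks($a$)

```
start one learner per filter, with hypotheses h^1, ..., h^m
loop
  if some h^j blocks ⊤ then
    give ⊤ to learner j as a counterexample
  else
    among pairs (x, y) such that every h^j passes x ∨ y,
      choose one minimizing C = max(a(x), a(y))
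    K ← {u ∈ X : a(u) < C}
    Q_j ← {x ∨ y} for each j
    while K is not empty do
      choose u ∈ K whose m shadows together cover the most of K
      remove these shadows from K
      Q_j ← Q_j ∪ Q(h^j, u) for each j
    end while
    query each filter j on Q_j
    if all answers agree with the hypotheses then return (x, y)
    give one counterexample to its learner
  end if
end loop
```

**Theorem 4.4.** *For any cost function $a$ and any $m$ monotone additive filters, Algorithm 1 makes at most $m^2(nL+1)^{O(1)}$ queries and returns instances $x,y$ such that*

$$a(x)\le\mathrm{MAC},\qquad a(y)\le\mathrm{MAC},\qquad x\vee y\text{ evades}.$$

*Proof.* We first bound the inner loop. Take any $u,u'\in K$, possibly equal. Both cost less than $C$, so by the choice of $C$, some $h^j$ blocks $u\vee u'$. Whichever of the two has the larger score under $h^j$ has the other in its shadow, and in a tie each shadows the other.

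At least $|K|(|K|+1)/2$ ordered pairs $(u,u')$ therefore have $u'$ in one of the shadows of $u$. By averaging, the shadows of some $u$ cover more than half of $K$. The inner loop thus ends after at most $1+n\log_2(L+1)$ iterations, regardless of $m$.

By Lemma 4.2, each pass through the outer loop makes at most $m(nL+1)^{O(1)}$ queries. Every pass but the last produces a counterexample, so by Lemma 4.3 there are at most $m\cdot\mathrm{poly}(n,L)$ passes.

In the last pass, every filter agrees with its hypothesis on $x\vee y$, so this instance evades. Every instance of cost less than $C$ lies in $\mathsf{shadow}_{h^j}(u)$ for some $j$ and some chosen $u$. Filter $j$ agrees with $h^j$ on $Q(h^j,u)$, and therefore blocks that instance. Hence $\mathrm{MAC}\ge C=\max(a(x),a(y))$. □

**Theorem 4.5.** *Collections of separately queried monotone additive classifiers are ACRE 2-learnable under subadditive costs. They are not ACRE $k$-learnable under these costs for any $k<2$, even when there is just one Boolean linear classifier.*

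*Proof.* Theorem 4.4 gives $a(x\vee y)\le a(x)+a(y)\le2\cdot\mathrm{MAC}$. The lower bound is Theorem 3.2. □

### 4.4 Running Time

Algorithm 1 searches exhaustively between queries. Some computational assumption is unavoidable, since minimizing $a$ can be hard even when the filter is known. For one filter, we show that this is the only obstacle.

A *white-box attack with ratio $\alpha$* takes an explicit monotone additive score that passes $\top$. It returns a passed instance whose cost is at most $\alpha$ times the minimum for that score.

**Theorem 4.6.** *Let $a$ be subadditive and computable in polynomial time. If $a$ has a polynomial-time white-box attack with ratio $\alpha$, then one hidden monotone additive filter can be evaded at cost at most $2\alpha\cdot\mathrm{MAC}$ in polynomial time, using membership queries.*

*Proof.* We replace the searches in Algorithm 1. Scale the hypothesis $h$, which passes $\top$, to have integer parameters. For each integer $t$ between $\min h$ and $\max h$, let $x_t$ be the white-box answer for the score $h-t$. Let $y_t$ be the answer for the score $u\mapsto h(x_t\vee u)$, which is also monotone and additive. Then $h$ passes $x_t\vee y_t$. Put $C_t=\max(a(x_t),a(y_t))$, and call $t$ *low* if $a(x_t)\le a(y_t)$.

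If $t=\min h$ is not low, or $t=\max h$ is low, then $C_t$ is the cost of a white-box answer for a score that passes every instance. Hence $C_t\le\alpha\cdot\mathrm{MAC}$, and we need only query $x_t\vee y_t$.

Otherwise, binary search finds a low $t$ such that $t+1$ is not low. Choose whichever of the two pairs attains

$$C=\min(C_t,C_{t+1})=\min(a(y_t),a(x_{t+1})).$$

Suppose that $\alpha\,a(u)<C$. The guarantee for $x_{t+1}$ gives $h(u)\le t\le h(x_t)$, and the guarantee for $y_t$ gives $h(x_t\vee u)<0$. So $u\in\mathsf{shadow}_h(x_t)$.

Query $Q(h,x_t)$ and the combination of the chosen pair. If all answers agree with $h$, then $C\le\alpha\cdot\mathrm{MAC}$, and the combination evades at cost at most $2C$. In either branch, a disagreement goes to the learner, and Lemma 4.3 bounds the number of repetitions. □

## 5 Other Attack Scenarios

We now apply Theorem 4.4 to features with many values, to incomplete knowledge of signs, and to filters that change over time.

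### 5.1 Numerical Features

For $\beta$-bit features, $L=2^\beta-1$ is exponential in the length of an instance. For linear classifiers and boosted stumps, the dependence on $L$ can be avoided.

**Corollary 5.1.** *Against $m$ monotone filters on $\beta$-bit features, an evading instance of cost at most $2\cdot\mathrm{MAC}$ can be found:*

*(a) with $\mathrm{poly}(n,m,\beta)$ queries, if the filters are linear and $a$ is a monotone norm of $x$;*

*(b) with $\mathrm{poly}(n,m,\beta,J)$ queries, if $a$ is subadditive and the functions $f^j_i$ have $J$ jumps in total, at unknown positions.*

*Proof.* (a) Treat each bit as a Boolean feature. The filters remain monotone and linear. Theorem 4.4 gives $x$ and $y$ whose bitwise OR evades. This OR is at most $x+y$, so it costs at most $a(x)+a(y)$.

(b) Maintain a partition of each feature's range into intervals, starting with a single interval. Treat each cell of the resulting grid as an instance, labeled by its largest member and priced by its cheapest member. The induced filters are monotone and additive, and their minimal cost is at most $\mathrm{MAC}$. Apply Theorem 4.4, and let $x$ and $y$ be the cheapest members of the two returned cells.

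If $x\vee y$ evades, we are done. Otherwise, some filter blocks it but passes the largest member of its cell. Changing one feature at a time and then using binary search locates a jump inside an interval, with $O(n+\beta)$ queries. Split the interval there and restart. This happens at most $J$ times. □

### 5.2 Unknown Signs

Suppose that the orders of $t$ features are unknown, or differ between filters. For each setting of these features, the adversary can test whether the largest remaining instance evades and, if so, run Algorithm 1 on the other features. The cheapest result has ratio 2 under any subadditive cost. For Boolean features this multiplies the query count by $2^t$, which matches Theorem 3.3(a).

No signs need be known if the weights have a bounded ratio. Lowd and Meek use a bound of this kind to recover continuous weights.

**Corollary 5.2.** *Consider one Boolean linear filter whose nonzero weights have unknown signs and magnitudes in $[1,\kappa]$, for a known integer $\kappa$. Let $a$ be subadditive under every ordering of the feature values. Given one passed and one blocked instance, $(n+1)^{O(\kappa)}$ queries find an evading instance of cost at most $2\cdot\mathrm{MAC}$.*

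*Proof.* Walk between the given instances to find neighbors $u,u'$ with $-\kappa\le f(u)<0\le f(u')<\kappa$. Query everything within Hamming distance $\kappa$ of either one. Two queried neighbors with different labels form a sign witness [9], which reveals the sign of the feature on which they differ.

Let $Z$ be the set of features with nonzero weight and no witness. The instances $u$ and $u'$ agree on $Z$. If $\kappa$ features of $Z$ raised the score when flipped, then flipping them in turn from $u$ would produce a witness for one of them. The same holds, starting from $u'$, for features that lower the score. Hence $|Z|<2\kappa$.

Try every set of fewer than $2\kappa$ features and every setting of that set. Run Algorithm 1 on the remaining features, ordering the witnessed ones by their signs and the others arbitrarily. Abandon any run that exceeds the bounds of Lemma 4.3, and return the cheapest result. Every result has been verified by a query. The run that fixes $Z$ as in an optimal instance faces a monotone filter, so it achieves ratio 2. □

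The weights in Theorem 3.2 lie in $[1,2]$, so the ratio 2 is optimal here for every $\kappa\ge2$.

### 5.3 Retrained Filters

Lowd and Meek asked whether an attack remains useful after a filter is retrained. Since our ratio does not grow with $m$, the adversary can attack many versions at once.

**Corollary 5.3.** *Let monotone additive filters be drawn independently from an unknown distribution, and let $a$ be subadditive. Suppose that some instance of cost $C$ passes with probability 1. Run Algorithm 1 on $m\ge(n\ln(L+1)+\ln(1/\eta))/\epsilon$ sampled filters. With probability at least $1-\eta$, the instance $x\vee y$ costs at most $2C$ and passes a fresh filter with probability at least $1-\epsilon$.*

*Proof.* Almost surely, the sample has $\mathrm{MAC}\le C$. An instance that is blocked with probability greater than $\epsilon$ passes all $m$ filters with probability at most $e^{-\epsilon m}$. Take a union bound over the at most $(L+1)^n$ instances. □

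## 6 Conclusion and Future Work

For additive classifiers whose feature directions are known, secrecy is worth exactly a factor of 2 in the worst case over subadditive costs. Using more classifiers does not increase this factor as long as each can be queried. Analyses that grant the adversary perfect knowledge are thus accurate within that factor against an adversary with polynomially many queries.

A defender who wants more must give up one of the assumptions. Theorem 3.3 shows that hiding signs, hiding individual verdicts, and adding pairwise interactions can each defeat every constant ratio. These are worst-case statements, and we do not know whether accurate classifiers can be trained to have the same resistance.

Several questions remain. Our constants were chosen for ease of checking, and they give a polynomial of degree about $5/\delta=5\times10^8$. Can the ratio 2 be reached with a practical number of queries? When only the joint verdict of $m$ filters is visible, do $n^{O(m)}$ queries suffice for Boolean features, matching Theorem 3.3(b)? Does the polynomial-time reduction of Theorem 4.6 extend to many filters?

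## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] G. Blanc, C. Koch, J. Lange, and L.-Y. Tan. A query-optimal algorithm for finding counterfactuals. In *Proceedings of ICML*, 2022. arXiv:2207.07072.

[3] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. In *Proceedings of the ACM Conference on Economics and Computation*, 2016.

[4] N. Dalvi, P. Domingos, Mausam, S. Sanghai, and D. Verma. Adversarial classification. In *Proceedings of KDD*, pages 99–108, 2004.

[5] P. Erdős. On a problem in graph theory. *The Mathematical Gazette*, 47:220–223, 1963.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 3. Springer, 1988.

[7] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, 1995.

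[8] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

[9] D. Lowd and C. Meek. Adversarial learning. In *Proceedings of KDD*, 2005.

[10] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.

[11] R. Messana, R. Chen, A. Lodi, and A. Ceselli. Solving 0-1 integer programs with unknown knapsack constraints using membership oracles. arXiv:2405.14090, 2024.

[12] B. Nelson, B. I. P. Rubinstein, L. Huang, A. D. Joseph, S. J. Lee, S. Rao, and J. D. Tygar. Query strategies for evading convex-inducing classifiers. *Journal of Machine Learning Research*, 13:1293–1332, 2012.

[13] S. Sahni. Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM*, 22(1):115–124, 1975.

[14] C. E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 28(4):656–715, 1949.

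[15] D. Stevens and D. Lowd. On the hardness of evading combinations of linear classifiers. In *Proceedings of the ACM Workshop on Artificial Intelligence and Security*, 2013.
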